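# A Short Convergence Proof for Cutting Planes with Bounded Lower Subgradients on a Compact Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Plastria's convergence theorem for the cutting plane algorithm. Let the objective be lower subdifferentiable on a nonempty compact subset of $E^n$, let the chosen lower subgradients be bounded, and let every cut be retained. Then the values of the subproblems converge from below to the minimum, and every accumulation point of the iterates is optimal. Both conclusions come from one pair of inequalities, proved directly from the definition. A short proof is also included of the known fact that boundedly lower subdifferentiable functions are the restrictions of quasiconvex Lipschitz functions on $E^n$.

**Key Words.** Lower subgradients, cutting plane algorithm, convergence, quasiconvex functions, Lipschitz extension.

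## 1. Introduction

The cutting plane method goes back to Kelley (Ref. 1) and to Cheney and Goldstein (Ref. 2). It replaces a convex objective by the maximum of finitely many affine minorants. Plastria (Ref. 3) observed that a cut only has to lie below the objective at points better than the one where it was made. He proved that the method converges on a compact polyhedron when such cuts are available, and are chosen, with bounded slopes. Variants were developed by Plastria (Ref. 4), Xu, Rubinov, and Glover (Ref. 5), and Penot and Quang (Ref. 6).

We take the main result of Ref. 3 to be this convergence theorem, stated there as Theorems 4.1 and 4.2. Its proof has four stages:

1. The objective is shown to be Lipschitz, so that a minimizer exists.
2. The subproblem values are asserted to be lower bounds.
3. Each nonoptimal point is surrounded by a ball containing at most one iterate.
4. A separate argument with a Cauchy subsequence gives convergence of the values.

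Here these stages are replaced by the inequalities

$$f(z)\le T\le f(y),$$

where $z$ is an accumulation point of the iterates, $T$ is the supremum of the subproblem values, and $y$ is any feasible point. The left inequality adapts the classical limit argument for convex objectives (Ref. 1; see also Bertsekas, Ref. 7, Section 4.1). The right inequality is immediate in the classical setting, but not for lower subgradients. We obtain it from a short induction in which the comparison point may be exchanged for an iterate. No preliminary result on continuity or on the existence of a minimizer is needed.

Section 2 gives the definitions and shortens the proof of the other principal result of Ref. 3, the characterization of the function class. Section 3 proves the convergence theorem and uses only the definitions from Section 2. Section 4 compares the argument with earlier ones.

## 2. Lower Subdifferentiability

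Write $E$ for the real line and $E^n$ for Euclidean space. Let $K\subset E^n$ be nonempty, and let $f:K\to E$. Following Ref. 3, a vector $x^0$ is a *lower subgradient* of $f$ at $x\in K$ when

$$f(x)+\langle y-x,x^0\rangle\le f(y)\qquad\text{for all } y\in K \text{ with } f(y)<f(x). \tag{1}$$

These vectors form the set $\partial^-f(x)$. If this set is nonempty for every $x\in K$, then $f$ is *lower subdifferentiable* (*lsd*) on $K$. If it always contains a vector of norm at most $N$, then $f$ is *boundedly lower subdifferentiable* (*blsd*) with bound $N$. A function on $E^n$ is *quasiconvex* when its sublevel sets are convex. Its strict sublevel sets are then convex as well.

The next statement contains Theorems 2.2, 2.3, and 2.4 of Ref. 3. The last of these assumes that $f$ is bounded above. To our knowledge, that assumption was first removed by Martínez-Legaz (Ref. 8), and we claim no novelty for the statement.

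**Theorem 2.1.** Let $K\subset E^n$ be nonempty, and let $N\ge0$. A function $f:K\to E$ is blsd with bound $N$ if and only if it is the restriction of a quasiconvex $N$-Lipschitz function $g:E^n\to E$.

**Proof.** Let $f$ be blsd with bound $N$. For each $x\in K$, choose $x^0\in\partial^-f(x)$ with $\|x^0\|\le N$, and put

$$q_x(y)=f(x)+\min\{0,\langle y-x,x^0\rangle\},\qquad g=\sup_{x\in K}q_x.$$

For $y\in K$ we have $q_x(y)\le f(y)$, by (1) if $f(y)<f(x)$ and trivially otherwise. Since $q_y(y)=f(y)$, it follows that $g=f$ on $K$. Each $q_x$ is $N$-Lipschitz, so taking suprema gives

$$g(y)\le g(z)+N\|y-z\|,\qquad y,z\in E^n.$$

With $z\in K$, this shows that $g$ is finite everywhere; hence $g$ is $N$-Lipschitz. Each $q_x$ is quasiconvex, being a nondecreasing function of a linear form, and so their supremum is quasiconvex.

Conversely, let $g$ be given and let $a\in K$. The set $S=\{y\in E^n\mid g(y)<g(a)\}$ is open and convex, and $a\notin S$. If $S$ is empty, then $0\in\partial^-f(a)$. Otherwise, we use the separation theorem: through a point outside a nonempty open convex set passes a hyperplane that leaves the set in one of its open half-spaces (Ref. 9, Theorem 11.2). Thus there is a unit vector $u$ with $\langle s-a,u\rangle<0$ for all $s\in S$.

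For $y\in S$, put $\tau=\langle a-y,u\rangle>0$. The point $y+\tau u$ lies on the hyperplane, hence outside $S$, and

$$g(a)\le g(y+\tau u)\le g(y)+N\tau=g(y)-\langle y-a,Nu\rangle.$$

Therefore $Nu\in\partial^-f(a)$. □

The functions $q_x$ and the separation argument are Plastria's. The saving lies in the Lipschitz estimate. Taking a supremum of functions with a common Lipschitz constant, as in McShane (Ref. 10), replaces the two cases and the projection argument used for that estimate in Ref. 3.

## 3. Minimizing an LSD Function on a Compact Set

Let $K\subset E^n$ be nonempty and compact, and let $f$ be lsd on $K$. The algorithm of Ref. 3 starts from an arbitrary $x_0\in K$. At each iterate $x_k$, it selects some $x_k^0\in\partial^-f(x_k)$ and forms the cut

$$\ell_k(x)=f(x_k)+\langle x-x_k,x_k^0\rangle.$$

For $j\ge1$, the iterate $x_j$ is any solution of

$$(P_j)\qquad t_j=\min_{x\in K}\ \max_{0\le k<j}\ell_k(x).$$

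A solution exists by compactness. The sequence $(t_j)$ is nondecreasing, because each subproblem retains the cuts of the preceding one.

In Ref. 3, the set $K$ is polyhedral, so that $(P_j)$ is a linear program. Moreover, $f$ is blsd with bound $N$, and the $x_k^0$ are selected with norm at most $N$. Theorems 4.1 and 4.2 of that paper are therefore both contained in the following statement.

**Theorem 3.1.** Let $f$ be lsd on a nonempty compact set $K\subset E^n$, and suppose that $\|x_k^0\|\le N$ for all $k$. Then every accumulation point of $(x_j)$ minimizes $f$ on $K$, and $(t_j)$ converges from below to the minimal value.

**Proof.** Put $T=\sup_j t_j$. Let $y$ be any point of $K$, and let $z$ be any accumulation point of $(x_j)$. By compactness, such a $z$ exists and belongs to $K$.

*First, $T\le f(y)$.* Put $c=f(y)$. We show by induction that, for each $j\ge0$, some $w\in K$ satisfies

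$$f(w)\le c\qquad\text{and}\qquad \ell_k(w)\le c\quad\text{for all }k<j. \tag{2}$$

For $j=0$, take $w=y$. Suppose that $w$ satisfies (2) for $j$.

- If $f(x_j)>c$, then $f(w)<f(x_j)$, and (1) gives $\ell_j(w)\le f(w)\le c$. So $w$ also serves for $j+1$.
- If $f(x_j)\le c$, then $x_j$ serves for $j+1$. Indeed, $\ell_j(x_j)=f(x_j)\le c$. The earlier cuts, if any, are at most $c$ at $x_j$, because they are so at $w$ and $x_j$ minimizes their maximum.

By (2), we have $t_j\le c$ for all $j\ge1$, and so $T\le f(y)$.

*Second, $f(z)\le T$.* Fix $k$. Since $\ell_k(x_j)\le t_j\le T$ for all $j>k$, we have $\ell_k(z)\le T$. With any fixed $z^0\in\partial^-f(z)$, it follows that

$$f(z)-\|z^0\|\,\|z-x_k\|\ \le\ f(x_k)\ =\ \ell_k(z)-\langle z-x_k,x_k^0\rangle\ \le\ T+N\|z-x_k\|. \tag{3}$$

The first inequality is trivial if $f(z)\le f(x_k)$, and otherwise follows from (1) at $z$. Letting $x_k$ tend to $z$ along a subsequence gives $f(z)\le T$.

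Thus $f(z)\le T\le f(y)$ for every $y\in K$. Hence $z$ is a minimizer, and the choice $y=z$ shows that $\lim_j t_j=T=f(z)$. □

The exchange of $w$ for $x_j$ addresses a real difficulty. In Ref. 3, the lower bound property is attributed to the definition of lower subgradients and the existence of a minimizer. This is sufficient as long as no iterate is optimal. At an optimal iterate, however, condition (1) is vacuous and the slope is arbitrary.

For example, let $f=0$ on $K=[0,1]$, with $N=1$. The function $x$ is an admissible cut at $0$, and it exceeds the minimal value at every other minimizer. The function $1-x$ is an admissible cut at $1$, and

$$\min_{x\in K}\max\{x,1-x\}=\tfrac12>\min_K f.$$

So a family of admissible cuts need not produce a lower bound. The induction (2) shows that the families generated by the algorithm always do. In particular, the assertion in Ref. 3 is correct, even when the algorithm passes through an optimal point without recognizing it.

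The proof also justifies a stopping rule. Let $F_j=\min_{k\le j}f(x_k)$. Then $t_j\le\min_Kf\le F_j$, and the right-hand part of (3) shows that $F_j\to T$. For any $\epsilon>0$, the test $F_j-t_j\le\epsilon$ is therefore met after finitely many steps, and the best iterate is then $\epsilon$-optimal.

## 4. Concluding Remarks

The proof of Theorem 3.1 consists of the induction (2) and the estimate (3). Compared with Ref. 3, it dispenses with the preliminary Lipschitz theorem, the choice of neighborhoods and tolerances, and the second convergence argument. It also proves the lower bound property in all cases, and it obtains the existence of a minimizer as a conclusion. Convexity of $K$ is never used, so the theorem covers bounded mixed-integer linear constraints, provided that the subproblems are solved exactly.

Estimate (3) is classical in substance (Refs. 1 and 7). What we add is the exchange induction and the reduction of both convergence statements to one pair of inequalities. We know of no shorter complete proof. The detailed comparison has been made with Ref. 3 only: the full texts of Refs. 4–6 and 8 were not available to us, and we cannot exclude that similar steps occur there.
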